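\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\LARGE \bf
A Short Convergence Proof for ADMM\\
with Time-Varying Penalty and Relaxation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The Alternating Direction Method of Multipliers (ADMM) can often be accelerated by retuning its parameters while it runs. Lin, Goulart and Furieri recently showed that the residuals and the objective value still converge when every constraint has its own penalty and relaxation parameter, provided that these stay in safe ranges and change summably. Their proof treats ADMM as a perturbed Douglas--Rachford iteration on the dual problem. We give a short proof of the same theorem that uses only the subgradient inequalities of the two subproblems. Subtracting one inner product from their Lyapunov function yields a positive definite form, known from the scalar-parameter theory. Parameter changes are then controlled by a $2\times2$ determinant, and the objective value by the descent inequality itself. No dual functions, resolvents or bounds on the iterates are needed.
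\end{abstract}

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM) splits a convex program into two simpler subproblems and coordinates them through a multiplier \cite{boyd}. It applies to problems of the form
\begin{equation}\label{eq:problem}
\min_{x,z}\; f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=c,
\end{equation}
with variables $x\in\mathbb{R}^n$, $z\in\mathbb{R}^m$ and $N$ scalar constraints. Its speed depends on a \emph{penalty parameter} $\rho>0$ and, in the variant of \cite{eckstein}, on a \emph{relaxation parameter} $\alpha\in(0,2)$. Good values are seldom known in advance, so one would like to adapt them online without losing convergence.

Several results permit some adaptation. Variable penalty matrices without relaxation are treated in \cite{he}, and variable preconditioners for Douglas--Rachford splitting in \cite{lorenz}. Adaptive Relaxed ADMM \cite{xu} varies both scalar parameters, under conditions that force $\alpha_k\to1$. For Douglas--Rachford splitting with fixed stepsizes, a scalar relaxation parameter need not change summably; see \cite{santamaria} and its references. To justify learned relaxation policies, Lin, Goulart and Furieri \cite[Theorem~1]{lin} proved convergence when both parameters vary across iterations and across constraints. Theirs is the only proof of that statement we know of. It passes to the dual problem, invokes firm nonexpansiveness of the Douglas--Rachford operator, and tracks a fixed point that moves with the penalty.

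A separate line of work studies relaxed ADMM with scalar parameters through a quadratic form that couples $Bz$ and the multiplier; see Fang, He, Liu and Yuan \cite{fang} and Adona, Gon\c{c}alves and Melo \cite[eq.~(17)]{adona}. Closest to our argument is that of Sun \cite[Corollary~2.1 and eq.~(2.31)]{sun}, who bounds the Lagrangian gap by the decrease of this form and deduces convergence for a fixed penalty and nondecreasing relaxation parameters.

\textbf{Contributions. } We prove the theorem of \cite{lin}, with unchanged hypotheses and conclusions, from two short lemmas. The first extends Sun's inequality to matrix parameters, with a derivation that expands a single square. The second observes that the form involved is uniformly positive definite in the constraint space, so that changes of both parameters are absorbed at once. The contribution is this proof, and its ingredients have precedents. Besides the scalar form just mentioned, we borrow the weighting by the inverse relaxation matrix from \cite{simoes,lin}, the summation argument for variable metric quasi-Fej\'er sequences from \cite{combettes}, and a classical monotonicity step from \cite[Appendix~A]{boyd}, which is also used in \cite{lin}.

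\section{Main Results}\label{sec:main}

We begin by recalling the setting of \cite{lin}. Throughout, $\|v\|_M^2:=v^\top Mv$.

\begin{assumption}\label{ass:convex}
Both $f$ and $g$ are closed, proper and convex, with values in $\mathbb{R}\cup\{+\infty\}$.
\end{assumption}

\begin{assumption}\label{ass:saddle}
There is a saddle point $(x^\star,z^\star,\lambda^\star)$ of
\[
L_0(x,z,\lambda):=f(x)+g(z)+\ip{\lambda}{Ax+Bz-c}.
\]
\end{assumption}

We fix one such point and put $p^\star:=f(x^\star)+g(z^\star)$. The saddle-point property says that $p^\star$ is finite and that, for all $x$ and $z$,
\begin{equation}\label{eq:saddle}
Ax^\star+Bz^\star=c,\qquad L_0(x,z,\lambda^\star)\ge p^\star .
\end{equation}

Let $R_k=\operatorname{diag}(\rho_k^i)$ and $\Gamma_k=\operatorname{diag}(\alpha_k^i)$ collect the parameters of the $N$ constraints at iteration $k$. From an arbitrary $(z_0,\lambda_0)$, relaxed ADMM computes
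\begin{subequations}\label{eq:admm}
\begin{align}
x_{k+1}&\in\arg\min_x\, f(x)\notag\\
&\qquad+\tfrac12\|Ax+Bz_k-c+R_k^{-1}\lambda_k\|_{R_k}^2,\label{eq:x}\\
\tilde x_{k+1}&=\Gamma_kAx_{k+1}-(I-\Gamma_k)(Bz_k-c),\label{eq:relax}\\
z_{k+1}&\in\arg\min_z\, g(z)\notag\\
&\qquad+\tfrac12\|\tilde x_{k+1}+Bz-c+R_k^{-1}\lambda_k\|_{R_k}^2,\label{eq:z}\\
\lambda_{k+1}&=\lambda_k+R_k(\tilde x_{k+1}+Bz_{k+1}-c).\label{eq:lambda}
\end{align}
\end{subequations}

\begin{assumption}\label{ass:solvable}
The minima in \eqref{eq:x} and \eqref{eq:z} are attained at each iteration.
\end{assumption}

\begin{theorem}[Lin, Goulart and Furieri]\label{thm:main}
Let Assumptions~\ref{ass:convex}--\ref{ass:solvable} hold. Suppose that, for all $k$,
\begin{equation}\label{eq:box}
\rho_{\min}I\preceq R_k\preceq\rho_{\max}I,\quad
\alpha_{\min}I\preceq\Gamma_k\preceq\alpha_{\max}I,
\end{equation}
with $0<\rho_{\min}\le\rho_{\max}<\infty$ and $0<\alpha_{\min}\le\alpha_{\max}<2$, and that
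\begin{equation}\label{eq:change}
\begin{aligned}
(1-\underline\eta_k)R_k&\preceq R_{k+1}\preceq(1+\overline\eta_k)R_k,\\
(1-\underline\xi_k)\Gamma_k&\preceq\Gamma_{k+1}\preceq(1+\overline\xi_k)\Gamma_k,
\end{aligned}
\end{equation}
with $\underline\eta_k,\underline\xi_k\in[0,1)$ and $\overline\eta_k,\overline\xi_k\ge0$. If the numbers
\[
\theta_k:=\max\Bigl\{\frac{\underline\eta_k}{1-\underline\eta_k},\overline\eta_k\Bigr\}
+\max\Bigl\{\frac{\underline\xi_k}{1-\underline\xi_k},\overline\xi_k\Bigr\}
\]
have a finite sum, then the iterates of \eqref{eq:admm} satisfy
\begin{enumerate}
\item $r_{k+1}:=Ax_{k+1}+Bz_{k+1}-c\to0$;
\item $s_{k+1}:=A^\top R_kB(z_{k+1}-z_k)\to0$;
\item $p_k:=f(x_k)+g(z_k)\to p^\star$.
\end{enumerate}
\end{theorem}

The proof is organized as follows. Section~\ref{sec:A} writes one iteration in error coordinates, Section~\ref{sec:B} shows that it decreases a quadratic form, and Section~\ref{sec:C} shows that this form changes little from one iteration to the next. Section~\ref{sec:D} sums the resulting inequalities.

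\subsection{ADMM in error coordinates}\label{sec:A}

Define the error $w_k:=(u_k,v_k)$ and the vectors $e_k$, $d_k$ by
\begin{align*}
u_k&:=\lambda_k-\lambda^\star, & e_k&:=Ax_{k+1}+Bz_k-c,\\
v_k&:=B(z^\star-z_k), & d_k&:=B(z_{k+1}-z_k).
\end{align*}
Then $d_k=v_k-v_{k+1}$, $r_{k+1}=e_k+d_k$ and, by \eqref{eq:saddle}, $A(x_{k+1}-x^\star)=v_k+e_k$. Substituting \eqref{eq:relax} into \eqref{eq:lambda} gives
\begin{equation}\label{eq:step}
\lambda_{k+1}-\lambda_k=R_k(\Gamma_ke_k+d_k),
\end{equation}
and the first-order conditions for \eqref{eq:x} and \eqref{eq:z} are
\begin{equation}\label{eq:opt}
\begin{aligned}
-A^\top(\lambda_k+R_ke_k)&\in\partial f(x_{k+1}),\\
-B^\top\lambda_{k+1}&\in\partial g(z_{k+1}).
\end{aligned}
\end{equation}
For $k\ge1$ we also use the Lagrangian gap
\[
G_k:=p_k-p^\star+\ip{\lambda^\star}{r_k},
\]
which is nonnegative by \eqref{eq:saddle}.

\subsection{One-step descent with the Lagrangian gap}\label{sec:B}

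Put $H_k:=(R_k\Gamma_k)^{-1}$ and, for $u,v\in\mathbb{R}^N$, define
\begin{equation}\label{eq:V}
V_k(u,v):=\|u+R_kv\|_{H_k}^2-2\ip{u}{v}.
\end{equation}

\begin{lemma}\label{lem:descent}
For every $k\ge0$, we have $V_k(w_{k+1})\le V_k(w_k)-b_k$, where
\[
b_k:=2G_{k+1}+\|e_k\|_{R_k(2I-\Gamma_k)}^2\ge0 .
\]
\end{lemma}
\vspace{4pt}

\begin{proof}
The subgradient inequalities for \eqref{eq:opt}, tested at $x^\star$ and $z^\star$, read
\begin{align*}
f(x_{k+1})-f(x^\star)&\le-\ip{\lambda_k+R_ke_k}{v_k+e_k},\\
g(z_{k+1})-g(z^\star)&\le\ip{\lambda_{k+1}}{v_{k+1}}.
\end{align*}
Adding them to $\ip{\lambda^\star}{r_{k+1}}=\ip{\lambda^\star}{v_k+e_k-v_{k+1}}$ gives
\begin{align}
G_{k+1}&\le\ip{u_{k+1}}{v_{k+1}}-\ip{u_k+R_ke_k}{v_k+e_k}\notag\\
&=\ip{u_{k+1}}{v_{k+1}}-\ip{u_k}{v_k}\notag\\
&\qquad-\ip{u_k+R_kv_k}{e_k}-\|e_k\|_{R_k}^2.\label{eq:gap}
\end{align}
By \eqref{eq:step}, $u_{k+1}+R_kv_{k+1}=(u_k+R_kv_k)+R_k\Gamma_ke_k$, so
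\begin{align}
\|u_{k+1}+R_kv_{k+1}\|_{H_k}^2&=\|u_k+R_kv_k\|_{H_k}^2+\|e_k\|_{R_k\Gamma_k}^2\notag\\
&\quad+2\ip{u_k+R_kv_k}{e_k}.\label{eq:square}
\end{align}
Add twice \eqref{eq:gap} to \eqref{eq:square}. The terms $\ip{u_k+R_kv_k}{e_k}$ cancel, and what remains is the claim.
\end{proof}

\subsection{Positive definiteness and parameter changes}\label{sec:C}

The second lemma concerns only the forms $V_k$ and does not involve the iterates.

\begin{lemma}\label{lem:drift}
There is a constant $C\ge0$ such that, for all $k\ge0$ and $w\in\mathbb{R}^{2N}$,
\[
0\le V_{k+1}(w)\le(1+C\theta_k)V_k(w).
\]
\end{lemma}
\vspace{4pt}

\begin{proof}
The form $V_k$ is a sum over $i$ of quadratic forms in the coordinate pairs $(u^i,v^i)$, with matrices $M(\rho_k^i,\alpha_k^i)$, where
\[
M(\rho,\alpha):=\frac1\alpha\begin{bmatrix}1/\rho&1-\alpha\\1-\alpha&\rho\end{bmatrix},
\qquad\det M=\frac2\alpha-1 .
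\]
On the compact rectangle $[\rho_{\min},\rho_{\max}]\times[\alpha_{\min},\alpha_{\max}]$, the map $M$ is smooth and has positive trace and determinant. Hence it is Lipschitz there, and $M\succeq\mu I$ for some $\mu>0$. In particular $V_k(w)\ge\mu\|w\|^2$ for all $k$.

By \eqref{eq:box} and \eqref{eq:change}, $|\rho_{k+1}^i-\rho_k^i|\le\rho_{\max}\theta_k$ and $|\alpha_{k+1}^i-\alpha_k^i|\le2\theta_k$. So there is a constant $L$, independent of $k$, with
\[
V_{k+1}(w)-V_k(w)\le L\theta_k\|w\|^2\le(L/\mu)\,\theta_kV_k(w),
\]
and we take $C=L/\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:D}

\begin{proof}
Let $a_k:=V_k(w_k)\ge0$. The two lemmas give
\[
a_{k+1}\le(1+C\theta_k)(a_k-b_k).
\]
The products $P_k:=\prod_{j<k}(1+C\theta_j)$ are at most $P:=\exp(C\sum_j\theta_j)<\infty$. Dividing by $P_{k+1}$ yields $b_k/P_k\le a_k/P_k-a_{k+1}/P_{k+1}$, which telescopes to
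\begin{equation}\label{eq:sum}
\textstyle\sum_{k\ge0}b_k\le Pa_0<\infty .
\end{equation}
Since $R_k(2I-\Gamma_k)\succeq\rho_{\min}(2-\alpha_{\max})I$, it follows that $G_k\to0$ and $e_k\to0$.

For $k\ge1$, the second inclusion in \eqref{eq:opt} holds at both $z_k$ and $z_{k+1}$, so monotonicity of $\partial g$ gives $\ip{d_k}{\lambda_{k+1}-\lambda_k}\le0$. By \eqref{eq:step}, this says $\|d_k\|_{R_k}^2\le-\ip{d_k}{R_k\Gamma_ke_k}$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:d}
\|d_k\|_{R_k}\le\|\Gamma_ke_k\|_{R_k}.
\end{equation}
In view of \eqref{eq:box}, $d_k\to0$. Therefore
\begin{gather*}
r_{k+1}=e_k+d_k\to0,\qquad s_{k+1}=A^\top R_kd_k\to0,\\
p_k-p^\star=G_k-\ip{\lambda^\star}{r_k}\to0,
\end{gather*}
which are the three assertions.
\end{proof}

\begin{remark}
By \eqref{eq:sum} and \eqref{eq:d}, the sequences $G_k$, $e_k$ and $d_k$ are square summable. The last display therefore gives the stronger conclusion
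\[
\textstyle\sum_{k\ge1}\bigl(\|r_k\|^2+\|s_k\|^2+|p_k-p^\star|^2\bigr)<\infty .
\]
\end{remark}

\section{Comparison with the Douglas--Rachford proof}

In our notation, the Lyapunov function of \cite{lin} is $\|u_k+R_kv_k\|_{H_k}^2$, the first term of \eqref{eq:V}. Using the whole of \eqref{eq:V} removes three parts of that proof.

\emph{The operator reformulation.} The descent estimate of \cite{lin} rests on conjugate functions, maximal monotonicity, the equivalence of ADMM with dual Douglas--Rachford splitting, and a firm nonexpansiveness result from \cite{lorenz}. Lemma~\ref{lem:descent} uses only \eqref{eq:saddle}, \eqref{eq:step} and the definition of a subgradient.

\emph{The perturbation analysis.} The form $\|u+R_kv\|_{H_k}^2$ vanishes on the subspace $u=-R_kv$, which moves whenever the penalty does. Lemma~\ref{lem:drift} is therefore false for it. Accordingly, \cite{lin} introduces an intermediate state and a moving fixed point, and estimates the resulting perturbation through a resolvent. The form $V_k$ has no kernel, so its Lipschitz dependence on the parameters is enough.

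\emph{The separate argument for the objective.} In \cite{lin}, the limit of $p_k$ is found by proving that $\lambda_k$, $Ax_k$ and $Bz_k$ are bounded, returning to the optimality conditions, and estimating $\liminf p_k$ and $\limsup p_k$ in turn. Here the gap $G_{k+1}$ is part of the decrease of $V_k$, so \eqref{eq:sum} already contains this information.

\section{Conclusion}

We gave an elementary proof that relaxed ADMM converges in residuals and objective value under summable per-constraint changes of its penalty and relaxation parameters. The same quadratic form measures the progress of an iteration and absorbs the parameter update that follows it. The condition $\alpha<2$ plays both roles: it makes the decrease in Lemma~\ref{lem:descent} control $e_k$, and it makes the determinant in Lemma~\ref{lem:drift} positive. Since the argument never uses how the parameters are chosen, it covers any online rule that respects the hypotheses of Theorem~\ref{thm:main}, including learned ones.

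\end{document}
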